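# A LOGARITHMIC THRESHOLD FOR THE EQUIVALENCE OF AGREEABLE AND OVERTAKING OPTIMAL PROGRAMS IN CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that agreeable and overtaking optimal programs coincide for monotone discrete-time control systems which are locally controllable, in a one-sided sense, at their turnpike. We determine when controllability can be omitted for monotone concave models in which inaction is possible and the turnpike is strictly positive. Let the value loss at distance $r$ from the turnpike be at least a positive multiple of a convex function $\psi(r)$. For initial states admitting a good program, the two criteria are equivalent in all such models, of all finite dimensions, if and only if there is no $\beta>1$ with $\psi(r)=O(r|\log r|^{-\beta})$ as $r\to0$. When such a $\beta$ exists, we construct a model with affine utility and an initial state from which the finite horizon optima converge to the worst good program.

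*2020 Mathematics Subject Classification.* 49J99, 91B62.

*Key words and phrases.* Agreeable program, overtaking optimal program, snowflake embedding, strict dissipativity, turnpike, value loss.

## 1. Introduction and the main results

An undiscounted infinite horizon program can be judged against other infinite programs, as in the overtaking criterion [3, 7], or against the solutions of long finite horizon problems, as in the agreeability criterion of Hammond and Mirrlees [8, 10]. Relations between the two approaches were studied in [4, 9, 14]. The work closest to ours is that of Zaslavski [15], who proved their equivalence for systems whose turnpike may lie on the boundary of the technology set. His proof uses a one-sided controllability assumption. The role of reachability for a different pair of notions, competitive and optimal programs, is examined in [5].

In this paper we ask how far the theorem of [15] extends when controllability is removed and other standard features of growth models are retained. The answer is an exact threshold for the growth of the value loss.

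We write $\|\cdot\|$ for the Euclidean norm and order $R^n$ coordinatewise. A *model* consists of a compact set $X\subset R^n_+$, a nonempty closed set $\Omega\subset X\times X$ and a bounded upper semicontinuous function $v:\Omega\to R^1$. A *program* is a finite or infinite sequence whose consecutive pairs belong to $\Omega$. Put
$$\sigma(v,T,x)=\sup\Big\{\sum_{t=0}^{T-1}v(x_t,x_{t+1}):\ \{x_t\}_{t=0}^T\text{ is a program},\ x_0=x\Big\}.$$
Fix $\bar x\in X$ with $(\bar x,\bar x)\in\Omega$. An infinite program is *good* if the sums $\sum_{t<T}[v(x_t,x_{t+1})-v(\bar x,\bar x)]$ are bounded.

A program $\{x_t^*\}_{t=0}^\infty$ is *overtaking optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-v(x_t^*,x_{t+1}^*)]\le0$$
for all infinite programs from $x_0^*$. It is *weakly optimal* if this holds with $\liminf$. It is *locally maximal* if no program $\{x_t\}_{t=0}^T$ with $x_0=x_0^*$ and $x_T\ge x_T^*$ has larger total utility than $\{x_t^*\}_{t=0}^T$. It is *agreeable* if, given $S$ and $\epsilon>0$, for all large $T$ the segment $\{x_t^*\}_{t=0}^S$ extends to a program of length $T$ with total utility at least $\sigma(v,T,x_0^*)-\epsilon$.

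We call a sequence of programs $\{x_t^i\}_{t=0}^{T_i}$ from $x$ *asymptotically optimal* if $T_i\to\infty$ and
$$\sigma(v,T_i,x)-\sum_{t<T_i}v(x^i_t,x^i_{t+1})\to0.$$

The assumptions of [15] are the following.

(A1) $v$ is continuous at $(\bar x,\bar x)$.

(A2) $\sigma(v,T,x)-Tv(\bar x,\bar x)$ is bounded above, uniformly in $T$ and $x$.

(A3) All good programs converge to $\bar x$.

(A4) Whenever $(x,y)\in\Omega$ and $x\le x'\in X$, there is $y'$ with $(x',y')\in\Omega$, $v(x',y')\ge v(x,y)$ and $0\le y'-y\le x'-x$.

(A5) For every $\epsilon>0$ and all $x,y\in X$ sufficiently close to $\bar x$, there is $y'\ge y$ with $(x,y')\in\Omega$ and $\|y'-\bar x\|\le\epsilon$.

By [15, Theorem 1.4], under these assumptions the overtaking optimal, the weakly optimal, the agreeable and the good locally maximal programs are the same, for every initial state which admits a good program.

We omit (A5). Let $\Psi$ be the set of convex functions $\psi:[0,\infty)\to[0,\infty)$ which vanish exactly at $0$. For $\psi\in\Psi$, a *$\psi$-model* is a model satisfying (A1), (A4) and the next two assumptions.

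(B1) $X$ and $\Omega$ are convex, $v$ is concave, $(0,0)\in\Omega$, and all coordinates of $\bar x$ are positive.

(B2) There are $\bar p\in R^n$ and $c>0$ such that on $\Omega$
$$\delta(x,y):=v(\bar x,\bar x)-v(x,y)+\bar p\cdot(x-y)\ge c\,\psi(\|x-\bar x\|).$$

The function $\delta$ is the classical value loss [3, 7, 13], and (B2) is known in control theory as strict dissipativity [6]. For example, if $\Omega$ is a polytope and $\delta\ge0$ is convex, piecewise affine and vanishes only where $x=\bar x$, then (B2) holds with $\psi(r)=r$.

Every program satisfies
$$\sum_{t=0}^{T-1}[v(x_t,x_{t+1})-v(\bar x,\bar x)]=\bar p\cdot(x_0-x_T)-\sum_{t=0}^{T-1}\delta(x_t,x_{t+1}).\tag{1.1}$$
Hence a program is good exactly when its total loss $D(\{x_t\})=\sum_{t=0}^\infty\delta(x_t,x_{t+1})$ is finite. In particular, every $\psi$-model satisfies (A1)–(A4).

**Theorem 1.1.** *Consider a $\psi$-model in $R^n$, where*
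$$\limsup_{r\to0^+}\frac{\psi(r)}{r}\,|\log r|^{1+1/n}>0,\tag{1.2}$$
*and a state $x$ which admits a good program. For an infinite program from $x$ the following properties are equivalent:*

(i) *it is overtaking optimal;*

(ii) *it is weakly optimal;*

(iii) *it is agreeable.*

*Such programs exist, and they include all pointwise limits of asymptotically optimal sequences from $x$.*

Our main result shows that the exponent in (1.2) cannot be replaced by any constant larger than $1$. We say that $\Omega$ has *free disposal* if it contains, with $(x,y)$, all $(x',y')\in X\times X$ such that $x'\ge x$ and $y'\le y$.

**Theorem 1.2.** *For each $\beta>1$ there is a natural number $n$, equal to $7$ if $\beta>3$, with the following property. Let $\psi\in\Psi$ satisfy*
$$\psi(r)=O(r|\log r|^{-\beta})\quad\text{as }r\to0^+.\tag{1.3}$$
*Then there is a $\psi$-model in $R^n$ in which $X$ is a simplex, $\Omega$ has free disposal and $v(x,y)$ is a nondecreasing affine function of $x$ alone, together with a good program $\{x_t^*\}_{t=0}^\infty$, such that:*

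(a) *$x_0^*,\bar x,\bar x,\dots$ is the unique overtaking optimal program and the unique weakly optimal program from $x_0^*$;*

(b) *$\{x_t^*\}$ is the unique agreeable program from $x_0^*$, and every asymptotically optimal sequence from $x_0^*$ converges to it pointwise;*

(c) *for every $t\ge0$ and every good program $\{x_t\}$ from $x_0^*$,*
$$v(x_t^*,x_{t+1}^*)\le v(x_t,x_{t+1}),\qquad v(x_t^*,x_{t+1}^*)<v(\bar x,\bar x).$$

The two theorems immediately give the threshold.

**Corollary 1.3.** *Let $\psi\in\Psi$. Consider all $\psi$-models of all finite dimensions and all initial states which admit a good program. The following statements are equivalent:*

(i) *agreeable programs are always overtaking optimal;*

(ii) *overtaking optimal programs are always agreeable;*

(iii) *there is no $\beta>1$ for which (1.3) holds.*

Thus (A5) is unnecessary for a loss of order $r$ or $r/|\log r|$. It cannot be omitted for a loss of order $r^p$ with any $p>1$, already in $R^7$. Unlike the theorem of [15], Theorem 1.1 requires convexity, and good locally maximal programs cannot be added to its list (Example 5.2). We do not determine the best exponent in a fixed dimension.

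The threshold has the following origin. When $L$ periods remain, an error of size $r$ in the state can be corrected by giving up part of the stock, at a cost $O(Lr)$. Section 2 shows that an exit path from the turnpike which cannot be imitated in this way yields, after rescaling, a uniformly separated sequence in $R^n$. A volume bound then leads to Theorem 1.1 in Section 3. Sections 4–6 build such an exit path from a snowflake curve and use it to prove Theorem 1.2.

## 2. A result on exit paths

In this section and the next we consider a $\psi$-model satisfying (1.2), normalized by $v(\bar x,\bar x)=0$. The function $\delta$ is convex and lower semicontinuous, and $\delta(\bar x,\bar x)=0$. By (A4) and (B1), every state has a successor, so $\sigma(v,T,x)$ is finite and attained. By (A4), it is nondecreasing in $x$. Set
$$W_T(x)=\sigma(v,T,x)-\bar p\cdot(x-\bar x)=\max\Big\{\bar p\cdot(\bar x-x_T)-\sum_{t<T}\delta(x_t,x_{t+1})\Big\},$$
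where the maximum is over programs from $x$. For every program $\{x_t\}_{t=0}^S$,
$$W_{S+L}(x_0)\ge W_L(x_S)-\sum_{t<S}\delta(x_t,x_{t+1}).\tag{2.1}$$
In particular, $W_L(\bar x)$ is nondecreasing in $L$. It is bounded above, and we denote its limit by $G$.

Let $r_0$ be half the least coordinate of $\bar x$, and put $\mathcal N=\{x\in X:\|x-\bar x\|\le r_0\}$.

**Lemma 2.1.** *There is $C_1>0$ such that $|W_L(x)-W_L(y)|\le C_1L\|x-y\|$ for all $L\ge1$ and $x,y\in\mathcal N$.*

*Proof.* The number $\lambda=(1+\|x-y\|/r_0)^{-1}$ satisfies $\lambda y\le x$. By (B1), multiplying a program by $\lambda$ gives a program and lowers each utility by at most $2(1-\lambda)\sup|v|$. Hence
$$\sigma(v,L,x)\ge\sigma(v,L,\lambda y)\ge\sigma(v,L,y)-2Lr_0^{-1}\|x-y\|\sup|v|.$$
Interchanging $x$ and $y$ completes the proof. $\square$

**Proposition 2.2.** *Let $(y_k,y_{k-1})\in\Omega$ for all $k\ge1$. Then*
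$$H:=\bar p\cdot(\bar x-y_0)-\sum_{k=1}^\infty\delta(y_k,y_{k-1})\le G.$$

*Proof.* Suppose that $H-G=2\eta>0$, and put $z_k=y_k-\bar x$. The series converges, so $\sum_k\psi(\|z_k\|)<\infty$ and $z_k\to0$. Choose $k_0\ge1$ such that $y_k\in\mathcal N$ for $k\ge k_0$ and $\sum_{k>k_0}\delta(y_k,y_{k-1})\le\eta$. We claim that
$$\|az_a-bz_b\|\ge\eta/(4C_1)\quad\text{for all integers }a\ge k_0,\ b\ge2a.\tag{2.2}$$

Denote the left side by $d$, and set
$$\lambda=a/b\le1/2,\qquad L_i=b+i(b-a)\le(i+1)b,\qquad u_i=W_{L_i}(\bar x+\lambda^iz_b).$$
Then $u_0\ge H$. Since $L_i\lambda^i\to0$, Lemma 2.1 gives $u_i\to G$. By convexity, the points $\bar x+\lambda^{i+1}z_k$, $k=b,b-1,\dots,a$, form a program with loss at most $\lambda^{i+1}\eta$. Its last point is at distance $\lambda^id/b$ from $\bar x+\lambda^iz_b$. Thus (2.1) and Lemma 2.1 imply
$$u_{i+1}\ge u_i-C_1(i+1)2^{-i}d-2^{-i-1}\eta.$$
Summing over $i\ge0$ gives $G\ge H-4C_1d-\eta$, which is (2.2).

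Let $k_j$ minimize $\|z_k\|$ over the block $4^j\le k<2\cdot4^j$. For large $J$, the $J$ points $k_jz_{k_j}$, $J\le j<2J$, are $\eta/(4C_1)$-separated by (2.2). Comparing volumes, we find $c_1>0$, independent of $J$, such that for large $J$ at least half of them have norm at least $c_1J^{1/n}\geq 1$. On each of the corresponding blocks,
$$\|z_k\|\ge\frac{c_1J^{1/n}}{2\cdot4^j}\ge16^{-J}.$$
The function $h(r)=\psi(r)/r$ is nondecreasing. Therefore
$$\sum_{k\ge4^J}\psi(\|z_k\|)\ge\frac{c_1}{4}J^{1+1/n}h(16^{-J}).$$
The left side tends to $0$. By monotonicity of $h$, it follows that $h(r)|\log r|^{1+1/n}\to0$ as $r\to0^+$, contrary to (1.2). $\square$

## 3. Proof of Theorem 1.1

For $y\in X$ let $\Delta(y)\in[0,\infty]$ be the infimum of $D$ over infinite programs from $y$. We first show that
$$\lim_{T\to\infty}W_T(y)=G-\Delta(y).\tag{3.1}$$

If $\{x_t\}$ is a good program from $y$, then (2.1) gives $W_T(y)\ge W_L(x_{T-L})-D(\{x_t\})$. Let $T\to\infty$, using Lemma 2.1, and then let $L\to\infty$. This yields $\liminf_TW_T(y)\ge G-\Delta(y)$.

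Next, let programs $\{x_t^i\}_{t=0}^{T_i}$ from $y$, with $T_i\to\infty$, converge pointwise to $\{x_t\}$. Then
$$\limsup_{i\to\infty}\Big[\bar p\cdot(\bar x-x^i_{T_i})-\sum_{t<T_i}\delta(x^i_t,x^i_{t+1})\Big]\le G-D(\{x_t\}).\tag{3.2}$$
Indeed, pass to a subsequence which realizes the upper limit and along which $x^i_{T_i-k}\to y_k$ for every $k$. Retain only the first $S$ and the last $S$ losses and use lower semicontinuity. Letting $S\to\infty$ and applying Proposition 2.2 gives (3.2).

Now apply (3.2) to a convergent sequence of optimal programs whose horizons realize $\limsup_TW_T(y)$. This proves (3.1).

By hypothesis $\Delta(x)<\infty$. Relations (3.1) and (3.2) show that every pointwise limit $\{x_t^*\}$ of an asymptotically optimal sequence from $x$ satisfies
$$D(\{x_t^*\})=\Delta(x).\tag{3.3}$$
Such limits exist by compactness. It remains to show that each of (i)–(iii) is equivalent to (3.3).

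Consider two programs from $x$, at least one of them good. By (1.1) and (A3),
$$\lim_{T\to\infty}\sum_{t<T}[v(x_t,x_{t+1})-v(x_t^*,x_{t+1}^*)]=D(\{x_t^*\})-D(\{x_t\}).$$
This settles (i) and (ii).

The best extension of $\{x_t^*\}_{t=0}^S$ to length $T$ falls short of $\sigma(v,T,x)$ by
$$W_T(x)-W_{T-S}(x_S^*)+\sum_{t<S}\delta(x_t^*,x_{t+1}^*)\ge0.$$
By (3.1), this quantity tends to
$$\Delta(x_S^*)+\sum_{t<S}\delta(x_t^*,x_{t+1}^*)-\Delta(x).\tag{3.4}$$
Agreeability means that (3.4) vanishes for every $S$. Since $\Delta\ge0$, this implies (3.3). Conversely, (3.4) lies between $0$ and $D(\{x_t^*\})-\Delta(x)$, so (3.3) implies agreeability. Theorem 1.1 is proved. $\square$

## 4. A kernel of finite rank

From now on $C$ denotes positive constants which may change from line to line. In this section they depend only on $\epsilon$ and, where relevant, on the order of a derivative.

In the next proof, widely separated scales share the same coordinates. This is the device of Assouad's embedding theorem [2]. The treatment of the cross terms is in the spirit of the Lyons–Victoir extension theorem [12] and of the constructions of rough vertical curves in the Heisenberg group [1, 11]. No result of these papers is needed.

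**Lemma 4.1.** *For each $\epsilon\in(0,1]$ there are a natural number $d$, equal to $2$ if $\epsilon=1$, and maps $P,Q:R^1\to R^d$ with the following properties. The first coordinate of $Q$ is $1$, and*
$$\|P(s)\|+\|Q(s)\|\le C(1+|s|)^\epsilon.$$
*The function $\kappa(s,t)=P(s)\cdot Q(t)-1$ is smooth and, with $u=t-s$,*
$$u\kappa\ge0,\qquad|\kappa|\le C|u|,\tag{4.1}$$
$$|1+\kappa_s|\le|\kappa|/4,\qquad|\kappa_s+\kappa_t|\le\min\{1,|u|\}\,|\kappa|/4.\tag{4.2}$$

*Proof.* For $\epsilon=1$ take $P(s)=(1-s,1)$ and $Q(t)=(1,t)$.

Let $\epsilon<1$. Put $B=4^{1/\epsilon}>4$ and $\nu(u)=\min\{|u|,|u|^\epsilon\}$. Summing geometric series gives
$$\sum_{l=0}^\infty4^l\min\{1,|u|B^{-l}\}\le C\nu(u).\tag{4.3}$$

Choose an odd trigonometric polynomial $\varphi$ of period $4B$ such that
$$|\varphi|\le1,\qquad\varphi(u)\ge\tfrac12\min\{u,1\}\quad(0\le u\le B).$$
To obtain it, take a smooth odd periodic function satisfying these bounds with $0.9$ and $0.6$ in place of $1$ and $\frac12$, and approximate it within $0.1$ in $C^1$ by a Fourier sum. The addition formulas give $\varphi(t-s)=\alpha(s)\cdot\chi(t)$, where $\alpha$ and $\chi$ are finite vectors of trigonometric polynomials. For $l,l'\ge0$ set
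$$\alpha_l(s)=2^l\alpha(sB^{-l}),\qquad\chi_l(t)=2^l\chi(tB^{-l}),$$
$$a_{ll'}(s,t)=\begin{cases}\alpha_l(s)\cdot(\chi_{l'}(t)-\chi_{l'}(s)),&l\le l',\\ (\alpha_l(s)-\alpha_l(t))\cdot\chi_{l'}(t),&l>l'.\end{cases}$$
With $i=\max\{l,l'\}$ we have
$$|a_{ll'}|\le C2^{-|l-l'|}4^i\min\{1,|u|B^{-i}\}.\tag{4.4}$$
By the Leibniz rule, every partial derivative obeys the same bound with $1+|u|$ in place of $|u|$.

The diagonal terms add up to the odd function $\sum_l4^l\varphi(uB^{-l})$. It is at least $u/2$ on $[0,1]$. On $[B^i,B^{i+1}]$, $i\geq0$, it is at least
$$4^i/2-\sum_{l<i}4^l\ge4^i/6\ge u^\epsilon/24.$$
Let $a$ be the sum of all $a_{ll'}$ with $l\equiv l'\pmod m$. By (4.3) and (4.4), its off-diagonal terms contribute at most $C2^{-m}\nu(u)$ in absolute value, with $C$ independent of $m$. Fix $m$ so large that
$$\nu(u)/48\le\operatorname{sgn}(u)\,a(s,t)\le C\nu(u).\tag{4.5}$$
The differentiated series converge locally uniformly. Thus $a$ is smooth, and each of its partial derivatives is $O((1+|u|)^\epsilon)$.

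For $0\le i<m$ put
$$\Phi_i(s)=\sum_{l\equiv i}(\alpha_l(s)-\alpha_l(0)),\qquad\Xi_i(t)=\sum_{l\equiv i}(\chi_l(t)-\chi_l(0)),$$
with congruences modulo $m$. By (4.3), $\|\Phi_i(s)\|+\|\Xi_i(s)\|\le C\nu(s)$. Each $a_{ll'}$ vanishes at $(0,0)$ and differs from $\alpha_l(s)\cdot\chi_{l'}(t)$ by a function of one variable. Consequently
$$a(s,t)=a(s,0)+a(0,t)+\sum_{i=0}^{m-1}\Phi_i(s)\cdot\Xi_i(t).\tag{4.6}$$

By (4.5), $\gamma(s):=\partial_ta(s,t)|_{t=s}\ge1/48$. Moreover, $\gamma$ and its derivatives are bounded. Hence $b(s,t)=a(s,t)/\gamma(s)$ satisfies the same estimates as $a$, with other constants. On the diagonal $b=0$, $b_t=1$ and $b_s=-1$. Differentiating $b_t(s,s)=1$ shows that $(b_s+b_t)_t$ also vanishes there. Taylor's formula for $|u|\le1$ and the derivative bounds for $|u|\ge1$ now give
$$|1+b_s|\le C|b|,\qquad|b_s+b_t|\le C\min\{1,|u|\}|b|.$$
Therefore $\kappa(s,t)=Rb(s/R,t/R)$ satisfies (4.1) and (4.2) for a sufficiently large constant $R\ge1$. Finally, (4.6) gives the required factorization of $1+\kappa$, with
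$$Q(t)=(1,\ a(0,t/R),\ \Xi_0(t/R),\dots,\Xi_{m-1}(t/R)).\qquad\square$$

The vectors $\omega_k$ below will describe an exit path, and the vectors $p_L$ will be prices supporting it.

**Proposition 4.2.** *Let $\epsilon$ and $d$ be as in Lemma 4.1. There are vectors $p_L,\omega_k\in R^d$, $L,k=1,2,\dots$, such that the first coordinate of $\omega_k$ is positive and decreasing in $k$, and*
$$\|p_L\|\le CL,\qquad\|\omega_k\|\le Ck^{-1}\log^{2\epsilon}(k+1).\tag{4.7}$$
*For some $C_0\ge1$, the numbers $f(L,k)=p_L\cdot\omega_k$ satisfy*
$$f(k,k)=1,\qquad f(L,k)\le f(L+1,k+1),\tag{4.8}$$
$$f(L,k)\le\min\{1,C_0(L/k)^{1/4}\},\qquad f(L,k)\ge0\ \text{ if }k\ge L.\tag{4.9}$$

*Proof.* Let $\tau:[1,\infty)\to[0,\infty)$ be the inverse of
$$\Lambda(s)=1+\int_0^se^r(1+r)^\epsilon dr.$$
Note that $e^s\le\Lambda(s)\le e^s(1+s)^\epsilon\le C\Lambda(s)$. For real $L,k\ge1$ write $s=\tau(L)$, $t=\tau(k)$, $u=t-s$, and define
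$$p_L=e^sP(s),\qquad\omega_k=e^{-t}Q(t).$$
Then (4.7) holds, the first coordinate of $\omega_k$ is $e^{-\tau(k)}$, and
$$f(L,k)=e^{-u}(1+\kappa(s,t)).$$
In particular, $f(k,k)=1$.

Put $A=\tau'(L)/\tau'(k)=e^u((1+t)/(1+s))^\epsilon$. Differentiation gives
$$(\partial_L+\partial_k)f=\tau'(k)e^{-u}\big[(A-1)(\kappa+1+\kappa_s)+\kappa_s+\kappa_t\big].$$
The number $A-1$ has the sign of $u$, and $|A-1|\ge|e^u-1|\ge\frac12\min\{1,|u|\}$. By (4.1) and (4.2), the bracket is at least $(\frac38-\frac14)\min\{1,|u|\}|\kappa|\ge0$. This proves (4.8).

Since $\tau'\to0$ at infinity, (4.1) gives $f(L+i,k+i)\to1$ as $i\to\infty$. Hence $f\le1$, which proves (4.9) for $k<L$. If $k\ge L$, then $u\ge0$ and
$$0\le f(L,k)\le Ce^{-u/2},\qquad k/L\le Ce^u(1+u)^\epsilon\le Ce^{2u}.$$
This completes the proof of (4.9). $\square$

## 5. A class of models with free disposal

Let $\psi\in\Psi$, let $Z\subset R^m\times R^m$ be a compact set containing $(0,0)$, and let $g\in R^m\setminus\{0\}$. Assume that for some $c>0$
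$$g\cdot z\le-c\,\psi(\|z\|)\quad\text{for all }(z,z')\in Z.\tag{5.1}$$
Put $n=m+1$, let $\theta(x)$ be the sum of the coordinates of $x\in R^n$, and set
$$X=\{x\in R^n_+:\theta(x)\le1\},\qquad\bar x=(1/n,\dots,1/n).$$
Choose a linear isomorphism $E:R^m\to\ker\theta$ with $\|E\|\le1$, so small that $[z]:=\bar x+Ez$ belongs to $X$ whenever $z$ is a component of a pair in $Z$. Define the linear map $\zeta$ by $x=\theta(x)\bar x+E\zeta(x)$, and fix $K>0$ such that
$$\|\zeta(x)\|\le K\theta(x)\quad\text{for }x\ge0.\tag{5.2}$$
Let
$$\Gamma=\{(0,0)\}\cup\{([z],[z']):(z,z')\in Z\},$$
$$\Omega=\{(x,y)\in X\times X:\ x\ge\xi,\ y\le\eta\text{ for some }(\xi,\eta)\in\operatorname{conv}\Gamma\}.$$
We call such a pair $(\xi,\eta)$ a *witness* for $(x,y)$. It satisfies
$$\theta(y)\le\theta(\eta)=\theta(\xi)\le\theta(x),\qquad(\zeta(\xi),\zeta(\eta))\in\operatorname{conv}Z.\tag{5.3}$$
In particular, if $\theta(y)=1$, then the only witness is $(x,y)$ itself. Since $\theta$ cannot increase along a program, (A5) fails.

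For a constant $M\ge K\|g\|$ define
$$v(x,y)=v(x)=M(\theta(x)-1)+g\cdot\zeta(x).$$

**Lemma 5.1.** *This is a $\psi$-model with free disposal and nondecreasing utility. Each good program has the form $x_t=[z_t]$, where $(z_t,z_{t+1})\in\operatorname{conv}Z$ and $z_t\to0$.*

*Proof.* The set $\Omega$ is compact and convex and has free disposal. By (5.2), $v$ is nondecreasing. This gives (A1), (B1) and, with $y'=y$, (A4).

By (5.1), for small $c'>0$ the convex function $v(x)+c'\psi(\|x-\bar x\|)$ is nonpositive at the first component of every pair in $\Gamma$. The same is then true for $\operatorname{conv}\Gamma$. Let $C_2$ be its Lipschitz constant on $X$. If $(\xi,\eta)$ is a witness for $(x,y)$, then
$$v(x)+c'\psi(\|x-\bar x\|)\le C_2\|x-\xi\|\le C_2(\theta(x)-\theta(y)).$$
This is (B2) with $\bar p=(C_2,\dots,C_2)$.

A good program therefore converges to $\bar x$. Since $\theta(x_t)$ is nonincreasing and at most $1$, it equals $1$ throughout. The last assertion follows from (5.3). $\square$

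**Example 5.2.** Take $m=1$, $Z=\{(0,0),(1,0),(1,1/2)\}$, $g=-1$ and $\psi(r)=r$. The program $x_t^*=[2^{-t}]$ is good. A program with $x_0=x_0^*$ and $x_T\ge x_T^*$ has $x_T=x_T^*$ and $\theta(x_t)=1$ for all $t\le T$. Since $z'\le z/2$ on $\operatorname{conv}Z$, it coincides with $\{x_t^*\}_{t=0}^T$. Thus $\{x_t^*\}$ is locally maximal. Comparison with $[1],[0],[0],\dots$ shows that it is not weakly optimal.

## 6. Proof of Theorem 1.2

Put $\epsilon=1$ if $\beta>3$ and $\epsilon=(\beta-1)/4$ otherwise, so that $\beta-2\epsilon>1$. Let $d$, $p_L$, $\omega_k$ and $f$ be given by Proposition 4.2. We apply Section 5 in $R^m=R^1\times R^3\times R^d$ with $g=(1,0,0)$. Thus $n=d+5$, which equals $7$ if $\beta>3$.

*Step 1. The model.* For $j\ge0$ and $k\ge1$ set
$$Y_j=1-2^{-j-1},\qquad\ell_k=k^{-1}\log^{2\epsilon-\beta}(k+1),\qquad V_k=1+\sum_{i>k}\ell_i,\qquad V_0=0,$$
$$s_j=\big(Y_j-Y_{j+1},\ Y_j(2^{-j},4^{-j},8^{-j}),\ 0\big),\qquad w_k=\big(V_k-V_{k-1},\ 0,\ V_k\omega_k\big).$$
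Let $Z$ consist of $(0,0)$, the pairs $(s_j,s_{j+1})$ for $j\ge0$, the pairs $(w_k,w_{k-1})$ for $k\ge2$, and the elements of the sets
$$Z_j=\{(s_j,0)\}\cup\{(s_j,\,Y_jV_k^{-1}w_k):k\ge2\cdot16^j\},\qquad j\ge0.$$
Since $s_j\to0$ and $w_k\to0$, the set $Z$ is compact and each $Z_j$ is relatively open in $Z$.

We have $g\cdot s_j=-2^{-j-2}$ and $\psi(\|s_j\|)\le C2^{-j}$. For $k\ge2$ we have $g\cdot w_k=-\ell_k$, while (4.7) and (1.3) give
$$\|w_k\|\le Ck^{-1}\log^{2\epsilon}(k+1),\qquad\psi(\|w_k\|)\le C\ell_k.$$
The point $w_1$ is not the first component of any pair in $Z$. Hence (5.1) holds and Lemma 5.1 applies. The constant $M$ will be fixed in Step 3. Put $x_t^*=[s_t]$. This is a good program.

*Step 2. The good programs from $x_0^*$.* Let $\{[z_t]\}$ be such a program. For each $t$, let $\mu_t$ be any probability measure on $Z$ with barycenter $(z_t,z_{t+1})$. We claim that
$$z_t=c_ts_t,\qquad1=c_0\ge c_1\ge\dots\ge0,\qquad\mu_t(Z_t)=c_t-c_{t+1}.\tag{6.1}$$

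Let $e(z)$ be the first coordinate of the $R^d$-component of $z$. By Proposition 4.2, $0\le e(z)\le e(z')$ on $Z$. The sequence $e(z_t)$ is therefore nonnegative and nondecreasing. It tends to $0$, so it vanishes identically. As $e(w_k)>0$, the measure $\mu_t$ charges only $(0,0)$ and pairs of the forms $(s_j,s_{j+1})$ and $(s_j,0)$.

Suppose that $z_t=c_ts_t$. There is a linear functional of the $R^3$-component whose value at each $s_j$ is $Y_j2^{-j}(2^{-j}-2^{-t})^2$. It vanishes at $z_t$ and is positive at $s_j$ for $j\ne t$. Thus only $j=t$ can occur, and
$$c_t=\mu_t\{(s_t,s_{t+1})\}+\mu_t\{(s_t,0)\},\qquad z_{t+1}=\mu_t\{(s_t,s_{t+1})\}\,s_{t+1}.$$
This proves (6.1) by induction.

The utility at time $t$ is $-c_t2^{-t-2}$, which proves assertion (c). The program $x_0^*,\bar x,\bar x,\dots$ has strictly larger total utility than any other good program from $x_0^*$. By (1.1), the utility sums of all remaining programs tend to $-\infty$. This proves (a).

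*Step 3. Prices for a finite horizon.* Put $b_L=C_0L^{1/4}$. Given $T$, let $N$ be the least integer with $2^N\ge b_T$. We assume that $T\ge6$ is so large that $N\le T/2$. For $2\le L\le T$ and $j\ge0$ write $t=T-L$ and $r=2^{t-j}$, and define
$$F_L(j)=\begin{cases}1+(1-r)^2(2^{N+2-j}-1),&t\le N,\\ b_L2^{-j},&t>N.\end{cases}$$
In both cases $F_L(j)$ is a polynomial in $2^{-j}$ of degree at most three without constant term. Hence $F_L(j)=\pi_L\cdot(2^{-j},4^{-j},8^{-j})$ for some $\pi_L\in R^3$. In the first case $\|\pi_L\|\le C8^N\le CT^{3/4}$ and $L\ge T/2$. Thus in both cases $\|\pi_L\|\le CL$, with $C$ independent of $T$.

We need two inequalities. The first is
$$F_L(j)\ge\min\{1,b_L2^{-j}\}.\tag{6.2}$$
Only the case $t\le N$ requires proof. If $j\le N$, then $F_L(j)\ge1$. If $j>N$, then $r\le1/2$ and
$$F_L(j)\ge(1-r)^22^{N+2-j}\ge2^{N-j}\ge b_L2^{-j}.$$

The second is that for $L\ge3$ the numbers $A=F_L(j)-1$ and $A'=F_{L-1}(j+1)-1$ satisfy
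$$A\ge\max\{A',2A'\}.\tag{6.3}$$
There are three cases.

- If $t<N$, then $A'=(1-r)^2(2^{N+1-j}-1)$, and (6.3) is immediate.
- If $t>N$, then $A\ge2A'+1$ and $A'\ge-1$, which gives (6.3).
- If $t=N$, then $A=(1-r)^2(4r-1)$ and $A'\le r-1$. Here $r$ is a power of $2$. For $r\le1$ we have $A\ge-(1-r)^2\ge r-1$, and for $r\ge2$ we have $A\ge2(r-1)$. Again (6.3) follows.

Define
$$q_0=0,\qquad q_1=g,\qquad q_L=(0,\pi_L,p_L)\quad(2\le L\le T),$$
$$\rho_L(z,z')=q_L\cdot z-g\cdot z-q_{L-1}\cdot z'\quad(1\le L\le T).$$
We claim that
$$\rho_L\ge0\text{ on }Z,\qquad\rho_L\ge2^{-j-2}\text{ on }Z_j\text{ if }L\ge3.\tag{6.4}$$

Clearly $\rho_1=0$, and $\rho_2(w_2,w_1)=0$ because $f(2,2)=1$. For all other pairs in $Z$ we have $g\cdot z\le0$ and $g\cdot z'\le0$, while $q_2\cdot z\ge0$ by (4.9) and (6.2). So $\rho_2\ge0$ on $Z$. For $L\ge3$,
$$\begin{aligned}
\rho_L(w_k,w_{k-1})&=V_{k-1}(1-f(L-1,k-1))-V_k(1-f(L,k)),\\
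\rho_L(s_j,s_{j+1})&=Y_jA-Y_{j+1}A',\\
\rho_L(s_j,Y_jV_k^{-1}w_k)&=Y_j(F_L(j)-f(L-1,k))+2^{-j-2},\\
\rho_L(s_j,0)&=Y_jF_L(j)+2^{-j-2}.
\end{aligned}$$
The first expression is nonnegative by (4.8), since $f\le1$ and $V_{k-1}\ge V_k$ for $k\ge2$. The second is nonnegative by (6.3), since $1\le Y_{j+1}/Y_j\le2$. For $k\ge2\cdot16^j$, (4.9) gives $f(L-1,k)\le\min\{1,b_L2^{-j}\}$. By (6.2), the last two expressions are therefore at least $2^{-j-2}$. This proves (6.4).

Since $\|q_L\|\le CL$ uniformly in $T$, we can fix $M\ge K\|g\|$, independent of $T$, such that
$$K(\|q_L\|+\|g\|)\le M(L-1)\quad(2\le L\le T).\tag{6.5}$$
This completes the definition of the model.

*Step 4. The program $\{x_t^*\}$ is agreeable.* Put
$$U_L(x)=ML(\theta(x)-1)+q_L\cdot\zeta(x).$$
Then $U_0=0$ and $U_1=v$. By (5.2) and (6.5), the functions $U_L-v$ and $U_{L-1}$ are nondecreasing for $1\le L\le T$. If $(\xi,\eta)$ is a witness for $(x,y)$, then, using $\theta(\xi)=\theta(\eta)$, we obtain
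$$U_L(x)-v(x)-U_{L-1}(y)\ge U_L(\xi)-v(\xi)-U_{L-1}(\eta)=\rho_L(\zeta(\xi),\zeta(\eta)).\tag{6.6}$$

Let $\{x_t\}_{t=0}^T$ be any program from $x_0^*$. Choose witnesses $(\xi_t,\eta_t)$ for its steps and, by (5.3), probability measures $\mu_t$ on $Z$ with barycenters $(\zeta(\xi_t),\zeta(\eta_t))$. Note that $U_T(x_0^*)=Y_0F_T(0)=1/2$. Summing (6.6) with $L=T-t$ and using (6.4) gives
$$\sum_{t=0}^{T-1}v(x_t)\le\frac12-\sum_{t=0}^{T-3}2^{-t-2}\mu_t(Z_t).\tag{6.7}$$

Conversely, fix $j$ and let $T$ be so large that $k:=T-j-1\ge2\cdot16^j$. With $\lambda=Y_j/V_k\le1$, the sequence
$$[s_0],\dots,[s_j],[\lambda w_k],[\lambda w_{k-1}],\dots,[\lambda w_1],0$$
is a program of length $T$. It coincides with $\{x_t^*\}$ up to time $j$, and its total utility is
$$Y_0-Y_{j+1}+\lambda V_k=\frac12-2^{-j-2}.$$
Since $j$ is arbitrary, this and (6.7) show that $\sigma(v,T,x_0^*)\to1/2$ and that $\{x_t^*\}$ is agreeable.

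*Step 5. Convergence and uniqueness.* Let $\{x_t^i\}_{t=0}^{T_i}$ be an asymptotically optimal sequence from $x_0^*$, with witnesses and measures $\mu_t^i$ as in Step 4. By (6.7), $\mu_t^i(Z_t)\to0$ for each $t$.

Every subsequence has a further subsequence along which, for each $t$, the states and witnesses converge and $\mu_t^i$ converges weakly to some $\mu_t$. The total losses are bounded by (1.1), so the limit program $\{x_t\}$ is good. In particular, $\theta(x_t)=1$ for all $t$, and the limiting witnesses must be the pairs $(x_t,x_{t+1})$. Thus (6.1) applies to the measures $\mu_t$. Since $Z_t$ is open in $Z$,
$$c_t-c_{t+1}=\mu_t(Z_t)\le\liminf_{i\to\infty}\mu_t^i(Z_t)=0.$$
Hence $c_t=1$ and $x_t=x_t^*$ for all $t$. The whole sequence therefore converges pointwise to $\{x_t^*\}$.

Finally, every agreeable program is, by its definition, the pointwise limit of an asymptotically optimal sequence. So $\{x_t^*\}$ is the only agreeable program from $x_0^*$. This proves (b) and finishes the proof of Theorem 1.2. $\square$
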